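# How often does a greedy algorithm miss the junction tree behind a Markov network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szántai and Kovács proposed a greedy algorithm which builds a $k$-th order $t$-cherry junction tree from the $k$-th order marginals, and compared it with an earlier algorithm of Malvestuto. For $k\ge3$ both algorithms can miss the junction tree of the true distribution. We ask for what fraction of the distributions this happens.

We draw the probability tables uniformly at random, let the number $q$ of states grow, and put $\tau=(1-\gamma)q^k/\ln q$, where $\gamma$ is Euler's constant. On a fixed tree, apart from degenerate shapes, the Szántai–Kovács algorithm fails with probability $e^{-(1+o(1))\tau}$, and Malvestuto's with probability $e^{-(1+o(1))\tau/(k-1)}$.

We also determine, for growing trees of arbitrary shape, the sharp threshold at which the Szántai–Kovács algorithm begins to fail.

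**Keywords** Greedy algorithm · Markov network · $t$-cherry junction tree · Hyper Dirichlet law · Large deviations

## 1 Introduction

A multivariate probability distribution becomes manageable when it can be rebuilt from low-dimensional marginals along a junction tree. If the clusters have two elements, the best junction tree is a maximum weight spanning tree [5]. For larger clusters the problem is NP-hard [7], so it is natural to try a greedy method.

Szántai and Kovács [12] grow a tree with clusters of size $k$ by attaching the variable which has the largest mutual information with a possible separator. Malvestuto [8] attaches the variable with the smallest conditional entropy. The paper [12] discusses conditions on the weights under which the first rule finds the true distribution, and compares the two rules on one contingency table. Our question is the following: if the true distribution does have such a junction tree, how likely is each rule to find it?

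We answer this for uniformly random tables, fixed $k\ge3$ and a large number $q$ of states. The relevant quantity is

$$\tau=(1-\gamma)\,\frac{q^k}{\ln q}.$$

On a fixed tree the failure exponents of the two rules are $\tau$ and $\tau/(k-1)$, so the first rule is exponentially more reliable. If the tree has $d$ vertices, and vertex $v$ lies in $\nu(v)$ clusters, then the first rule passes from success to failure when

$$\max\Big\{d,\ \frac1d\sum_v\nu(v)^{k-1}\Big\}$$

passes $e^{\tau}$.

Other algorithms with recovery guarantees test conditional independences on larger sets of variables [4, 10], or assume large girth and decay of correlations [11]. For the Chow–Liu tree, the error exponent in the sample size is found in [14]. In our problem the marginals are exact and the distribution itself is random. The closest questions of this kind concern faithfulness. Unfaithful distributions are negligible [2, 9], while nearly unfaithful Gaussian ones can occupy a large volume [15]. We know of no earlier estimate of the volume on which either greedy rule fails.

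The constant $1-\gamma$ is the known entropy deficit of a random probability vector, see [17]. The factor $1/\ln q$ arises because the cheapest way to mislead the algorithms is to put mass of order $1/\ln q$ on few cells. Such condensation is familiar for a single random vector [3, 13]. Here it has to be controlled in many dependent tables at once.

In the second section we recall the junction trees and define the random distribution.

In the third section we describe the two algorithms and estimate their weights.

In the fourth section we prove the theorems on the failure probabilities.

The last section contains the conclusions.

## 2 Preliminaries

In this part we first present the trees, then the distributions, and finally some inequalities. The order $k\ge3$ is fixed, $V=\{1,\dots,d\}$ with $d>k$, and $S+v$ stands for $S\cup\{v\}$.

**Definition 1** (see [12]). A *$k$-th order $t$-cherry tree* $T$ is a graph built as follows. One starts from a complete graph on $k$ vertices, the *root cluster*. Each further vertex $u$ is joined to a $(k-1)$-element subset $S_u$ of an existing cluster, and this creates the cluster $C_u=S_u+u$.

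A *separator* is a $(k-1)$-element set lying in at least two clusters. We regard the *junction tree* as the tree whose nodes are the clusters and the separators, joined by inclusion. The nodes containing a given vertex form a subtree.

Any cluster can serve as the root. The sets $S_u$ and $C_u$ depend only on the root, because $C_u$ is the node containing $u$ which is nearest to it. For $u$ in the root we let $C_u$ be the root. A *puzzle numbering* lists the vertices of the root first, and every other vertex $u$ after those of $S_u$. We write $\nu(v)$ for the number of clusters containing $v$, and put

$$M=\sum_{v\in V}\nu(v)^{k-1},\qquad\text{so that}\qquad d\le M\le kd^{k-1}.$$

**Definition 2.** Let each $X_v$ take values in $\{1,\dots,q\}$. The *random $t$-cherry distribution* on $T$, with root $C_0$, is

$$P(x)=P(x_{C_0})\prod_{u\notin C_0}P(x_u\mid x_{S_u}),$$

where the table of $C_0$ and all the rows $P(\cdot\mid x_{S_u})$ are independent and uniform on their simplices.

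**Remark 1.** This is the hyper Dirichlet law of [6] with all parameters equal to one, and it does not depend on the root. Indeed, a uniform table on $S+v$ splits into its marginal on $S$ and uniform rows for $v$, all independent. The description is therefore symmetric in any two clusters sharing a separator. In particular the table of every cluster is uniform on its simplex.

We use $\Pr$ and $\mathbb E$ for the random choice of $P$. We write $E_P[Y;G]$ for the $P$-expectation of $Y$ times the indicator of $G$. Logarithms are natural, limits are taken as $q\to\infty$, and

$$N=q^k,\qquad L=\ln q,\qquad \sigma=N/L,\qquad \mu=1-\gamma,\qquad \eta=L^{-1/5}.$$

Thus $\tau=\mu\sigma$. For $A\subset V$ let $P_A$ be the marginal of $P$, let $U_A$ be the uniform distribution on the same cells, and let $f_A=P_A/U_A$. We put

$$D(A)=E_P\ln f_A=|A|L-H(X_A),\qquad J(v|S)=D(S+v)-D(S)=L-H(X_v|X_S).$$

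The mutual information of $X_v$ and $X_S$ is $I(v;S)=J(v|S)-D(v)\le J(v|S)$.

We need four elementary facts. If $p$ is uniform on the simplex with $m$ cells, $a_i\ge0$ and $\sum a_i\le1$, then

$$\Pr[p_i\ge a_i\text{ for all }i]=\Big(1-\sum a_i\Big)^{m-1}.\tag{1}$$

If $Z>0$ and $E_PZ\le1$, Jensen's inequality gives

$$E_P[\ln Z;G]\le P(G)\ln\frac1{P(G)}.\tag{2}$$

Let $P,Q$ be positive distributions on the same cells, let $\iota=\ln(P/Q)$, and suppose $Q(G)\le c/q$. Then

$$\min\{E_P[\iota;G],\ E_P\iota\}\ge(L-\ln L)P(G)-c/L.\tag{3}$$

This follows by integrating $\iota\ge\varphi+1-e^{\varphi-\iota}$ with $\varphi=(L-\ln L)\mathbf 1_G$.

Finally, let $\xi_1,\dots,\xi_N$ be independent standard exponential variables, and let $F(\xi)$ have Lipschitz constant $\kappa/N$ in each coordinate. Then

$$\Pr[F\ge\mathbb EF+t]\le e^{-t^2N/(8\kappa^2)}\qquad(0\le t\le2\kappa).\tag{4}$$

Indeed, put $s=\lambda\kappa/N\le1/2$. By symmetrization, each increment of the Doob martingale of $F$ has conditional moment generating function, at $\lambda$, at most $\mathbb E\cosh s(\xi_1-\xi_2)=(1-s^2)^{-1}\le e^{2s^2}$. Markov's inequality with $s=t/(4\kappa)$ gives (4).

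## 3 The two greedy algorithms and their weights

Both algorithms take the $k$-th order marginals as input and give a $t$-cherry tree as output. A pair $(v,S)$ with $|S|=k-1$ is *available* if $S$ lies in a cluster already chosen and $v$ lies in none of them. Ties are broken arbitrarily.

**Algorithm 1** (Szántai and Kovács).

*Step 1.* Maximize $I(v;S)$ over all $v\notin S$ with $|S|=k-1$. Take $S+v$ as the first cluster.

*Step 2.* Until all vertices are covered, add the cluster $S+v$ for an available pair with the largest $I(v;S)$.

**Algorithm 2** (Malvestuto).

*Step 1.* Take as the first cluster a $k$-element set $K$ with the largest $D(K)$, that is, with the smallest entropy.

*Step 2.* Until all vertices are covered, add the cluster $S+v$ for an available pair with the largest $J(v|S)$.

All available pairs are considered at every step, as in the proofs of Theorems 4 and 5 of [12].

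We say that an algorithm *fails* if its output is not $T$. Almost surely this is the same as returning an approximation with positive Kullback–Leibler divergence. To see this, note that independence of the endpoints of an edge of $T$, given all other variables, is a nontrivial polynomial condition on the tables. So almost surely an exact tree contains every edge of $T$, and it has the same number of edges as $T$.

**Example 1.** Let the clusters be $\{1,2,3\}$ and $\{2,3,4\}$. Let $X_1,X_4$ be independent fair bits, let $X_2=(X_1,X_4)$, and let $X_3$ be constant. Then $I(2;\{1,4\})=2\ln2$, while every pair forming a cluster has weight at most $\ln2$. The strict inequality persists under small changes of the tables, so Algorithm 1 fails with positive probability.

In particular Theorem 3 of [12], according to which Step 1 always selects a true cluster, does not hold as stated. Its proof bounds the weight of one vertex of the selected set, and this need not be the vertex attaining the maximum.

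We now estimate the weights. A cell of a cluster $C$ is *heavy* if $f_C>L^2$ there. A cluster has at most $N/L^2$ heavy cells. For a set $\mathcal D$ of clusters let

$$\delta(\mathcal D)=\max P\Big(\bigcup_{C\in\mathcal D}\{X_C\in\mathcal A_C\}\Big),$$

where each $\mathcal A_C$ runs over the sets of $\lfloor N/L^2\rfloor$ cells of $C$. We write $\delta(C)$ for $\delta(\{C\})$. The first lemma shows that the same tail bound holds for several dependent tables as for one.

**Lemma 1.** *Uniformly in $T$, in $|\mathcal D|\le k^2$ and in $0\le y\le L$,*

$$\Pr[L\delta(\mathcal D)\ge y]\le e^{-y\sigma+o(\sigma)}.$$

*Proof.* Let $\mathcal D=\{C^1,\dots,C^j\}$. Fix the sets $\mathcal A_1,\dots,\mathcal A_j$ and put $m=\sum|\mathcal A_i|$. Let $G_i$ be the event that $i$ is the smallest index with $X_{C^i}\in\mathcal A_i$, and let $G=\bigcup G_i$.

The moment $\mathbb E\prod P(G_i)^{n_i}$ is the probability that, in a sample from the random $P$, the first $n_j$ observations fall in $G_j$, the next $n_{j-1}$ in $G_{j-1}$, and so on. Rooting at $C^i$ shows that the posterior law of its table is Dirichlet, with parameters one plus the cell counts. Hence, if $l'$ of the first $l$ observations lie in $\mathcal A_i$, the next one lies there with probability $(|\mathcal A_i|+l')/(N+l)$.

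Observations in $G_{i+1},\dots,G_j$ do not lie in $\mathcal A_i$. With $n=\sum n_i$ and $a^{(n)}=a(a+1)\cdots(a+n-1)$ we therefore get

$$\mathbb E\prod_iP(G_i)^{n_i}\le\frac{\prod_i|\mathcal A_i|^{(n_i)}}{N^{(n)}}.$$

The multinomial theorem for rising factorials gives $\mathbb EP(G)^n\le m^{(n)}/N^{(n)}$. For $n=\lfloor y\sigma\rfloor$, Markov's inequality yields

$$\Pr[P(G)\ge y/L]\le\binom{m+n-1}{n}\frac{n!}{n^n}\le\Big(\frac{2eN}m\Big)^me^{-y\sigma+o(\sigma)}.$$

Both $(2eN/m)^m$ and the number of choices of the sets $\mathcal A_i$ are $\exp O(N\ln L/L^2)=e^{o(\sigma)}$. ∎

**Definition 3.** The distribution $P$ is *regular* if

- (i) $\|P_A-U_A\|_1\le\eta$ whenever $|A|\le k$ and $A$ is not a cluster;
- (ii) $|E_P\ln\min(f_C,L^2)-\mu|\le\eta$ for every cluster $C$.

An event is *negligible* if its probability is $e^{-\omega\sigma}$ with $\omega\to\infty$.

**Lemma 2.** *If $\ln d=O(\sigma)$, then $P$ is regular outside a negligible event.*

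*Proof.* There are $e^{O(\sigma)}$ conditions, so it suffices to treat each of them with a uniform bound. Below, $c>0$ is a sufficiently small constant. We represent uniform tables and rows by normalized exponential variables.

For (ii) write $f_C=\xi/\bar\xi$, where $\bar\xi$ is the average over the $N$ cells. Up to an error $|\ln\bar\xi|$, the expectation in (ii) is

$$\frac1{N\bar\xi}\sum_i\xi_i\ln\min(\xi_i,L^2).$$

The summands have mean $\mu+o(\eta)$, because $\mathbb E\,\xi\ln\xi=1-\gamma$. Their absolute values are at most $2(1+\xi_i)\ln L$. By Bernstein's inequality [16, Theorem 2.8.1], their average deviates from its mean by more than $c\eta$ with probability $\exp(-\Omega(\eta^2N/\ln^2L))$. This is negligible, and the same bound holds for $\bar\xi$.

For (i) suppose first that $A$ is a proper subset of a cluster. We may take $|A|=k-1$. Then

$$\|P_A-U_A\|_1\le\frac2N\sum_r\Big|\sum_{a=1}^q(\xi_{r,a}-1)\Big|,$$

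where $r$ runs over the cells of $A$. The right side has mean at most $2q^{-1/2}$. By (4) it is at most $c\eta$ outside a negligible event.

For general $A$ fix a puzzle numbering. The part of $A$ in the root is covered by the preceding case. Let $u\in A$ lie outside the root, and let $Y$ be the set of vertices of $A$ preceding $u$. By the triangle inequality it suffices to prove

$$\Delta:=\|P_{Y+u}-P_Y\otimes U_u\|_1\le\frac{\eta}{k+1}.$$

Put $S=S_u$. Since $A$ is not a cluster, there is a vertex $z\in S\setminus Y$.

By Lemma 1 with $y=\sqrt L$, outside a negligible event every cluster satisfies $D(C)\le2\ln L+kL\delta(C)=O(\sqrt L)$. The chain rule then gives

$$J(z|Y)\le D(Y+z)\le\sum_{w\in Y+z}D(C_w)=O(\sqrt L).$$

We condition on the tables preceding $u$, and assume this bound on $J(z|Y)$ together with $\|P_S-U_S\|_1\le c\eta$. Both are determined by those tables.

For a cell $b$ of $Y$ let $p(b)=\max_aP(X_z=a\mid b)$. Since $H(X_z\mid b)\le\ln2+(1-p(b))L$, we have $E_Pp=O(L^{-1/2})$. For the cells $r$ of $S$ we also have $\sum_rP(r\mid b)^2\le p(b)$.

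The cells $r$ with $P(r)>2q/N$ have total mass at most $2c\eta$, so they contribute at most $4c\eta$ to $\Delta$. Let $\sum'$ run over the other cells. Replacing the row of $u$ indexed by $r$ with $\xi_{r,\cdot}/q$, we obtain $\Delta\le4c\eta+F$, where

$$F=\frac1q\sum_{b,a}\Big|{\sum_r}'P(b,r)(\xi_{r,a}-1)\Big|+\frac1q{\sum_r}'P(r)\Big|\sum_a(\xi_{r,a}-1)\Big|.$$

By the Cauchy–Schwarz inequality, $\mathbb EF\le E_P\sqrt p+q^{-1/2}=O(L^{-1/4})=o(\eta)$. The Lipschitz constant of $F$ in each coordinate is at most $4/N$. By (4), $F\le c\eta$ outside a negligible event. ∎

We shall use two immediate consequences of (i). For the sets $A$ occurring there, and for every vertex $t$,

$$P(|\ln f_A|>\sqrt\eta)=O(\sqrt\eta),\qquad P(f_t\le2)\ge1-2\eta.\tag{5}$$

A *star at $v$* is a sequence of $k-1$ clusters containing $v$, with repetitions allowed. There are $M$ stars in all. Given a star with union $W$, root $T$ at its first cluster and associate with the star the set $\mathcal D=\{C_u:u\in W\}$. This set has at most $k^2$ members. Let $\delta^*$ be the maximum of $\delta(\mathcal D)$ over all stars. Constant sequences show that $\delta(C)\le\delta^*$ for every cluster $C$.

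**Lemma 3.** *Let $P$ be regular, $v\notin S$ and $|S|\le k-1$. Suppose that $S+v$ is not a cluster. Then the following bounds hold uniformly.*

*(a) $J(v|S)\le L\delta^*+o(1)$.*

*(b) If $S$ precedes $v$ in a puzzle numbering, then $J(v|S)\le L\delta(C_v)+o(1)$.*

*Proof.* We first find a star at $v$ whose union $W$ makes $X_v$ and $X_S$ conditionally independent given $X_{W-v}$. In case (b) we repeat the cluster $C_v$. In case (a) we choose, for each $s\in S$, a cluster containing $v$ which is nearest to the subtree of $s$, and add repetitions if necessary. Such a cluster $C$ either contains $s$, or $C-v$ separates $v$ from $s$ in $T$. The global Markov property then gives the independence. (If $S$ is empty, any star at $v$ will do.)

It remains to show that $J(v|S)\le L\delta(\mathcal D)+o(1)$ for this star. Root $T$ at its first cluster $C_0$. Let $G_1$ be the event that $X_C$ is heavy for some $C\in\mathcal D$. Put

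$$Z=f_{S+v}/f_S\le q,\qquad G=\{\ln Z>2\sqrt\eta\}\setminus G_1.$$

By (5), $P(G)=O(\sqrt\eta)$, and

$$J(v|S)=E_P\ln Z\le2\sqrt\eta+L\delta(\mathcal D)+E_P[\ln Z;G].$$

With products taken over $u\in W\setminus C_0$, let $\Pi=f_{C_0}\prod f_{C_u}/f_{S_u}$. We factor

$$Z=\Big[\frac{P(X_v|X_S)}{P(X_v|X_{W-v})}\Big]\Big[\frac1{f_{W-v}}\Big]\Big[\frac{f_W}{\Pi}\Big]\prod\Big[\frac1{f_{S_u}}\Big]\cdot f_{C_0}\prod f_{C_u}.$$

Each bracket has $P$-mean one. For the first this follows from the conditional independence. The mean of the third is $\sum_xP(x_W)\prod_{u\notin W}P(x_u|x_{S_u})$, and summing out the vertices outside $W$ in reverse puzzle order gives one. For the other brackets it is immediate.

The factors outside the brackets are at most $L^2$ on $G$. By (2),

$$E_P[\ln Z;G]\le(k^2+3)P(G)\ln\frac1{P(G)}+2k^2P(G)\ln L=o(1).\qquad∎$$

**Definition 4.** Fix a root. A vertex $w$ outside it is a *$y$-copy* of $t\in S_w$ if $P(X_w=r_t\mid X_{S_w}=r)\ge y/L$ for every $r$.

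This event depends only on the rows of $w$. By (1), for fixed $y\ge0$ its probability is

$$(1-y/L)^{(q-1)q^{k-1}}=e^{-y\sigma+o(\sigma)}.\tag{6}$$

**Lemma 4.** *Let $P$ be regular, and let $y,y_1,\dots,y_j\ge0$ be fixed, with $j<k$. Then the following bounds hold uniformly.*

*(a) For every cluster $C=S+v$,*

$$\mu-o(1)\le I(v;S)\le J(v|S)\le\mu+(L+1)\delta(C)+o(1).$$

*(b) If $v$ is a $y$-copy of $t$, then $I(v;S_v)\ge\mu+y-o(1)$.*

*(c) If $w_1,\dots,w_j$ are distinct and $w_i$ is a $y_i$-copy of $t$, then $I(t;\{w_1,\dots,w_j\})\ge\sum y_i-o(1)$.*

*Proof.* For the upper bound in (a), split $J(v|S)=E_P\ln(f_C/f_S)$ according to whether the cell is heavy. The heavy cells contribute at most $L\delta(C)$. On the other cells, $\ln f_C$ contributes at most $\mu+\eta$ by regularity, and $-\ln f_S$ contributes at most $\delta(C)$ by (2).

For (b) put $S=S_v$, $C=C_v$ and $\iota=\ln(f_C/(f_Sf_v))$. Consider the events

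$$G_1=\{X_v=X_t,\ f_t\le2\},\qquad G_0=\{\max(\ln f_S,\ln f_v)>\sqrt\eta\}\setminus G_1.$$

As $k\ge3$, the set $\{v,t\}$ is not a cluster, so $P(G_1)\le1/q+\eta$. Also $P(G_0)=O(\sqrt\eta)$.

Outside these events $\iota\ge\ln\min(f_C,L^2)-2\sqrt\eta$. Since $\sqrt\eta\ln L\to0$, this part contributes at least $\mu-o(1)$ to $E_P\iota$. The event $G_0$ contributes at least $-o(1)$, by (2) with $Z=e^{-\iota}$. Finally, $P(G_1)\ge(1-2\eta)y/L$ and $(P_v\otimes P_S)(G_1)\le2/q$, so $G_1$ contributes at least $y-o(1)$ by (3).

With $y=0$ this argument applies to every cluster and each of its vertices. This gives the lower bound in (a).

For (c) let $G$ be the event that $f_t\le2$ and $X_{w_i}=X_t$ for some $i$. Generating the variables in puzzle order shows that

$$P(G)\ge(1-2\eta)\Big(1-\prod_i(1-y_i/L)\Big)=\frac{\sum y_i-o(1)}L.$$

Under $P_t\otimes P_{\{w_1,\dots,w_j\}}$ the probability of $G$ is at most $2j/q$. Now (3) gives the claim. ∎

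## 4 Theorems on the failure of the two algorithms

In this part we treat first a fixed tree and then growing trees. We need one criterion for success and one for failure.

**Lemma 5.** *The following statements hold for both algorithms.*

*(a) Fix $\varepsilon>0$ and let $q$ be large. If $P$ is regular, $L\delta(C)\le\mu-\varepsilon$ for all clusters $C$, and Step 1 selects a cluster of $T$, then the output is $T$.*

*(b) Let $R,\ R+v,\ S,\ S+w$ be a path in the junction tree, and let $t\in R\cap S$. Suppose that $I(w;t)>J(v|R)$. If the node $R$ lies between $R+v$ and the cluster selected in Step 1, then the algorithm fails.*

*Proof.* (a) Root $T$ at the selected cluster, and suppose that the steps so far follow a puzzle numbering of $T$. Some pair $(v,S_v)$ is available, and its weight is at least $\mu-o(1)$ by Lemma 4(a). If $(w,S)$ is available and $S\ne S_w$, then $S+w$ is not a cluster. By Lemma 3(b) its weight is at most $\mu-\varepsilon+o(1)$. So the next step is also correct.

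(b) A run with output $T$ must select $(v,R)$ before it covers $w$. At that moment $(w,R)$ is available, and

$$J(w|R)\ge I(w;R)\ge I(w;t)>J(v|R)\ge I(v;R).$$

This contradicts the rule of either algorithm. ∎

In (b) the set $R\cap S$ has $k-2\ge1$ elements, so a vertex $t$ always exists.

**Theorem 1.** *Let $T$ be fixed.*

*(a) Algorithm 1 fails with probability at most $e^{-(1+o(1))\tau}$. Equality holds if some path of the junction tree contains four clusters.*

*(b) Algorithm 2 fails with probability at most $e^{-(1+o(1))\tau/(k-1)}$. Equality holds if $T$ has $k$ pairwise nonadjacent vertices.*

Since $T$ is $k$-colourable, the last condition holds whenever $d>k(k-1)$.

*Proof.* *Upper bounds.* Fix $\varepsilon>0$. By Lemma 2 we may assume that $P$ is regular.

If $L\delta^*\le\mu-\varepsilon$, then Lemmas 3(a) and 4(a) show that Algorithm 1 starts from a true cluster. It then succeeds by Lemma 5(a). Lemma 1 gives the bound in (a).

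For Algorithm 2 suppose that $L\delta(C)\le(\mu-\varepsilon)/(k-1)$ for every cluster. Let $K$ be a $k$-element set which is not a cluster. Take $u_1\in K$, a root $C\ni u_1$, and a puzzle numbering starting with $u_1$. List $K$ as $u_1,\dots,u_k$ in this order. By Lemma 3(b),

$$D(K)=D(u_1)+\sum_{i=2}^kJ(u_i|\{u_1,\dots,u_{i-1}\})\le D(u_1)+\mu-\varepsilon+o(1).$$

On the other hand,

$$D(C)=D(u_1)+D(C-u_1)+I(u_1;C-u_1)\ge D(u_1)+\mu-o(1).$$

So $K$ is not selected. Lemmas 5(a) and 1 give the bound in (b).

*Lower bound in (a).* Let $B$ be a set of $\lfloor q/L^2\rfloor$ states. Fix $y>\mu$, and choose $\varepsilon>0$ with $(1-\varepsilon)y>\mu+\varepsilon$. Write the given path as

$$S+w,\quad S,\quad R+v,\quad R,\quad R+v',\quad S',\quad S'+w',$$

and take $t\in R\cap S$ and $t'\in R\cap S'$. By Remark 1, the table $P_R$ and the rows of $v,v',w,w'$ are independent. We require three things.

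1. For every $a\in B$, $P_R(a,\dots,a)\ge y/(L|B|)$. Applying (1) to the table of $R+v$ shows that this has probability at least $(1-y/L)^{N-1}=e^{-y\sigma+o(\sigma)}$.

2. Every row $r$ of $w$ with $r_t\in B$ gives mass at least $1-\varepsilon$ to the state $r_t$, and the same holds for $w'$ and $t'$. By (1) this has probability at least $\varepsilon^{2N/L^2}=e^{-o(\sigma)}$.

3. Both $J(v|R)$ and $J(v'|R)$ are at most $\mu+\varepsilon$. Given $P_R$, these are independent and nonnegative. A uniform row has mean entropy $\sum_{i=2}^q1/i\ge L-\mu$, so their means are at most $\mu$. By Markov's inequality this requirement has conditional probability at least $(\varepsilon/(\mu+\varepsilon))^2$.

All three hold with probability at least $e^{-y\sigma+o(\sigma)}$. In that case

$$\begin{aligned}I(w;t)&=\sum_aP_t(a)\,KL\big(P(X_w\in\cdot\mid X_t=a),\,P_w\big)\\&\ge\frac y{L|B|}\sum_{a\in B}\Big((1-\varepsilon)\ln\frac1{P_w(a)}-\ln2\Big)\\&\ge\frac yL\big((1-\varepsilon)\ln|B|-\ln2\big).\end{aligned}$$

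The last expression tends to $(1-\varepsilon)y$. So $I(w;t)>J(v|R)$ for large $q$, and likewise $I(w';t')>J(v'|R)$. Every cluster is separated by the node $R$ from at least one of $R+v$ and $R+v'$. By Lemma 5(b) the algorithm fails wherever it starts. Now let $y$ decrease to $\mu$.

*Lower bound in (b).* Let $K$ consist of $k$ pairwise nonadjacent vertices. Put $B_u=\{1\}$ for $u\in K$ and $B_u=B$ otherwise, and write $B_A=\prod_{u\in A}B_u$. Fix $y>\mu/(k-1)$, a small $\varepsilon>0$ and a root $C_0$. We require two things.

1. Every cell of $B_{C_0}$ has mass at least $y/(L|B_{C_0}|)$.

2. For $u\notin C_0$, every row of $u$ indexed by a cell of $B_{S_u}$ gives mass at least $(1-\varepsilon)/|B_u|$ to each state in $B_u$.

By (1) this has probability $e^{-y\sigma+o(\sigma)}$. By Lemmas 1 and 2, the same is true after we also require that $P$ be regular and that $L\delta(C)\le y+\varepsilon$ for all clusters.

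Put $y'=(1-\varepsilon)^dy$. Then $P$ dominates $y'/L$ times the uniform distribution on $B_V$. In particular $P(X_u=1)\ge y'/L$ for $u\in K$, and (3) gives

$$D(K)\ge\sum_{u\in K}D(u)\ge ky'-o(1).$$

Let $C$ be a cluster. It contains at most one vertex of $K$, so $\ln(N/|B_C|)\le L+o(L)$. For large $q$ all cells of $B_C$ are heavy. The restriction of $P_C$ to the heavy cells is therefore the sum of two measures: $y'/L$ times the uniform distribution on $B_C$, and a measure of mass at most $(y+\varepsilon-y')/L$.

By convexity of the divergence from $U_C$, the heavy cells contribute to $D(C)$ at most

$$\frac{y'}L\ln\frac N{|B_C|}+\frac{y+\varepsilon-y'}L\ln N.$$

The other cells contribute at most $\mu+\eta$. Hence

$$D(C)\le\mu+y'+k(y+\varepsilon-y')+o(1).$$

Since $(k-1)y>\mu$, this is less than $D(K)$ when $\varepsilon$ is small and $q$ is large. So Step 1 selects a set which is not a cluster. Now let $y$ decrease to $\mu/(k-1)$. ∎

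On a growing tree these rare tables begin to occur. They also raise the weight of the best true cluster, so the threshold cannot be read off from Theorem 1 by a union bound. Below, "with high probability" means with probability tending to one.

**Theorem 2.** *Let $T=T_q$ be any sequence of $k$-th order $t$-cherry trees with $\ln d=O(\tau)$, and put $\Lambda=\max\{d,M/d\}$.*

*(a) If $\limsup(\ln\Lambda)/\tau<1$, then Algorithm 1 finds $T$ with high probability.*

*(b) If $\liminf(\ln\Lambda)/\tau>1$, then Algorithm 1 fails with high probability.*

*Proof.* By passing to subsequences we may assume that $(\ln d)/\sigma\to\alpha$ and $(\ln M)/\sigma\to\beta$. Then $(\ln\Lambda)/\sigma\to\max\{\alpha,\beta-\alpha\}$. Fix a root and a sufficiently small $\theta>0$. By Lemmas 1 and 2, with high probability

$$P\text{ is regular},\qquad\max_CL\delta(C)\le\alpha+\theta,\qquad L\delta^*\le\beta+\theta.\tag{7}$$

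If $\alpha>0$, then by (6) and independence, with high probability some vertex is an $(\alpha-\theta)$-copy of a vertex of its separator. So, whether or not $\alpha=0$, Lemma 4 shows that the largest weight $I^*$ of a pair forming a true cluster satisfies

$$|I^*-(\mu+\alpha)|\le\theta+o(1).\tag{8}$$

(a) Here $\alpha<\mu$ and $\beta<\mu+\alpha$. By Lemma 3(a), a pair which does not form a cluster has weight at most $\beta+\theta+o(1)<I^*$. Thus Step 1 is correct, and Lemma 5(a) applies.

(b) There are two cases.

*Case 1: $\beta-\alpha>\mu$.* We show that Step 1 is wrong. Group the vertices according to the integer part of $\log_2\nu(v)$. There are $e^{o(\sigma)}$ groups. Hence for some $h$ there are $n$ vertices with $h\le\nu(v)<2h$ and

$$nh^{k-1}=e^{\beta\sigma+o(\sigma)}.$$

Since $n\le d$, we have $h^{k-1}\ge e^{\mu\sigma}$ for large $q$.

Each of these vertices $v$ belongs to $S_w$ for $\nu(v)-1\ge h-1$ vertices $w$. Each $S_w$ has $k-1$ elements. Put $g=\lfloor(h-1)/(k-1)^2\rfloor$. By Hall's theorem we can assign to every such $v$ a family of $k-1$ sets, each consisting of $g$ vertices $w$ with $v\in S_w$, so that all $n(k-1)$ sets are disjoint. Along a subsequence, $(\ln g)/\sigma\to a>0$ and $(\ln n)/\sigma\to b$, where $b+(k-1)a=\beta$.

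By (6), each set contains an $(a-\theta)$-copy of its vertex $v$ with probability $1-o(1)$. By Markov's inequality, with high probability at least $n/2$ vertices $v$ have such a copy in each of their last $k-2$ sets. The first sets of these vertices have at least $ng/2$ members altogether, and the rows of these members have not been examined. With high probability one of them is an $(a+b-\theta)$-copy of its vertex $v$.

Lemma 4(c) now gives a pair $(v,S)$ with

$$I(v;S)\ge\beta-(k-1)\theta-o(1).$$

By (8) this exceeds $I^*$, so the set selected in Step 1 is not a cluster.

*Case 2: $\alpha>\mu$.* Let $n=d-k+1$ be the number of clusters. If, along a subsequence, some separator lies in more than $n/(4k)$ clusters, then $\beta=(k-1)\alpha$ and Case 1 applies. So suppose that there is no such separator.

Choose a node $O$ of the junction tree whose removal leaves components with at most $n/2$ clusters each. We now root $T$ at $O$, or at a neighbour of $O$ if $O$ is a separator. At most $n/4$ clusters are within distance two of $O$. Each of the other clusters $S+w$ ends a path $R,\ R+v,\ S,\ S+w$ leading away from $O$. For each such path fix $t\in R\cap S$.

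Collect components one by one until they contain at least $n/8$ of these clusters $S+w$. They then contain fewer than $5n/8$ of them. So the components split into two classes, each containing at least $n/8$ such clusters.

Call $w$ *eligible* if $L\delta(R+v)\le\theta$. By Lemma 1 and Markov's inequality, with high probability each class has at least $n/16$ eligible vertices.

Reveal the tables in puzzle order. The eligibility of $w$ is known before its rows are revealed. Independently of the past, $w$ is a $(\mu+2\theta)$-copy of $t$ with probability $\pi=e^{-(\mu+2\theta)\sigma+o(\sigma)}$. Thus the probability that a class has at least $n/16$ eligible vertices, none of which is such a copy, is at most $(1-\pi)^{n/16}$. This tends to zero when $\mu+2\theta<\alpha$.

Consequently, by Lemma 4(a) and (c), with high probability each class contains a path with

$$I(w;t)\ge\mu+2\theta-o(1),\qquad J(v|R)\le\mu+\theta+o(1).$$

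If Step 1 selects a true cluster, that cluster lies outside at least one of the two classes. Lemma 5(b), applied to the path in that class, shows that the algorithm fails. ∎

**Example 2.** For $k=3$ we have $d\le\Lambda\le3d$, so the threshold is $\ln d=\tau$ for every shape of tree. For $k\ge4$ the threshold is the same if $\max\nu(v)\le d^{1/(k-2)}$. If instead one variable belongs to all clusters, then $\Lambda$ has order $d^{k-2}$, and the threshold drops to $\ln d=\tau/(k-2)$.

The last theorem shows that Malvestuto's algorithm, despite Theorem 1, has the same threshold as Algorithm 1 when no variable lies in very many clusters.

**Theorem 3.** *Let $\ln d=O(\tau)$ and $\ln\max_v\nu(v)=o(\tau)$. With high probability, Algorithm 2 finds $T$ if $\limsup(\ln d)/\tau<1$, and fails if $\liminf(\ln d)/\tau>1$.*

*Proof.* Again let $(\ln d)/\sigma\to\alpha$. If $\alpha>\mu$, then for large $q$ no separator lies in more than a fraction $1/(4k)$ of the clusters. The argument of Case 2 applies unchanged, since Lemma 5(b) holds for both algorithms.

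Let $\alpha<\mu$ and assume (7). By Lemma 5(a) it suffices to check Step 1. The chain rule and Lemma 3(b) give

$$D(K)\le k(\alpha+\theta)+o(1)$$

for every $k$-element set $K$ which is not a cluster. Every cluster has $D(C)\ge\mu-\eta$, and this settles the case $\alpha=0$.

If $\alpha>0$, there are $e^{\alpha\sigma+o(\sigma)}$ clusters which are disjoint from each other and from the root. List the vertices of one of them as $u_1,\dots,u_k$ in puzzle order. Then $u_1\in S_{u_i}$ for $i\ge2$. We require that every row of $u_1$ gives mass at least $(\alpha-\theta)/L$ to state $1$. For $i\ge2$ we require that every row $r$ of $u_i$ with $r_{u_1}=1$ gives mass at least $1-\theta$ to state $1$.

By (1) this has probability $e^{-(\alpha-\theta)\sigma+o(\sigma)}$, independently for the chosen clusters. So with high probability some cluster $C$ has a cell of mass at least $p=(1-\theta)^k(\alpha-\theta)/L$. By regularity,

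$$D(C)\ge\mu-\eta+p\ln\frac{pN}{L^2}=\mu+k(1-\theta)^k(\alpha-\theta)-o(1).$$

For small $\theta$ this exceeds the bound on $D(K)$, so Step 1 selects a true cluster. ∎

**Remark 2.** Theorems 2 and 3 remain true when the algorithms use the empirical marginals of $n$ observations, provided $n/(q^k\ln q)\to\infty$. On at most $N$ cells the empirical entropy has bias at most $\ln(1+N/n)$, because $KL\le\ln(1+\chi^2)$. It deviates from its mean by more than $t$ with probability at most $2\exp(-cnt^2/\ln^2n)$, for an absolute constant $c>0$ [1]. Hence, with high probability, all the $e^{O(\sigma)}$ entropies used are estimated within $o(1)$. Every comparison of weights in the two proofs has a constant margin.

## 5 Conclusions

We measured the set of junction tree distributions on which the two greedy algorithms fail. On a fixed nondegenerate tree, the failure exponent of the Szántai–Kovács algorithm is $k-1$ times that of Malvestuto's algorithm. The difference comes from the choice of the first cluster. Thus the advantage which [12] ascribes to this step holds in a probabilistic sense, although it does not hold for every distribution.

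For growing trees we found the sharp threshold of the Szántai–Kovács algorithm and its dependence on the shape of the tree. For order three the shape is irrelevant. For higher orders, variables lying in many clusters can lower the threshold for $\ln d$ by a factor of up to $k-2$.

The results concern fixed $k$ and large $q$, and our error terms decrease only as powers of $\ln q$. They do not give numerical predictions for binary variables, where the corresponding question for growing $k$ remains open.
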